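# A rigidity theorem for proximal–projection schemes in split feasibility problems with constrained convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

An algorithm of Dong, Li, Kitkuan, Cho and Kumam for split feasibility problems handles the minimization of a convex function $g$ over a set $Q$ by combining the proximal mapping of $g$ with the projection onto $Q$. We determine the proper lower semi-continuous convex functions on a Hilbert space for which this combination has the correct fixed points for every closed convex $Q$ meeting $\operatorname{dom}g$. They are the functions of one linear form and the functions of the distance to $\operatorname{argmin}g$. No further function is gained by using any finite number of proximal steps, projections and convex combinations. The parameters may depend arbitrarily on $g$ and on the current point, provided that they do not depend on $Q$ and that, if $g$ has no minimizer, the sum of the proximal parameters is uniformly bounded. Examples show that neither this bound nor the convexity of the combinations can be dropped.

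**MSC:** 47H05; 47H09; 47J25; 90C25

**Keywords:** Split feasibility problem; Constrained convex optimization; Proximal mapping; Moreau envelope; Rigidity

## 1 Introduction and the problem statement

Let $H_1$ and $H$ be nonzero real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H$ be nonempty closed convex sets, and let $A:H_1\to H$ be bounded and linear. Throughout, $g$ belongs to the class $\Gamma_0(H)$ of proper lower semi-continuous convex functions. We write $S=\operatorname{argmin}_H g$, which may be empty, and $\operatorname{Sol}(Q,g)=\operatorname{argmin}_Qg$. For $\lambda>0$, the Moreau envelope is
$$g_\lambda(x)=\min_{z\in H}\Big\{g(z)+\frac1{2\lambda}\|z-x\|^2\Big\},$$
and the minimum is attained at $J_\lambda x=\operatorname{prox}_{\lambda g}(x)$.

The split feasibility problem of Censor and Elfving [5] was extended to equilibria and unconstrained minimization by Yen et al. [16]. Dong et al. [7] added a constraint to the minimization and obtained the following problem, where $f$ is an equilibrium bifunction.

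**Problem 1.1** Find $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$ and $Ax^*\in\operatorname{Sol}(Q,g)$.

For non-differentiable $g$, they use the operator
$$T=P_Q\big(I-\nu(I-J_\lambda)\big),\qquad \lambda>0,\quad 0<\nu\le1. \tag{1}$$

**Algorithm 1.1** ([7, Algorithm 4.2]) Given $x^k$, put $r^k=(I-T)Ax^k$ and $\mu_k=\rho_k\|r^k\|^2/\|A^*r^k\|^2$, with $\mu_k=0$ if $A^*r^k=0$. Set
$$y^k=x^k-\mu_kA^*r^k,\qquad x^{k+1}=a_kx^k+(1-a_k)P_C(y^k-\alpha_k\eta_k),$$
where $\eta_k$ is an $\epsilon_k$-subgradient of $f(y^k,\cdot)$ at $y^k$.

Of the conditions on the parameters we need only $a_k\le b<1$ and $\rho_k\ge\xi>0$. We take $J_\lambda$ over the whole space, as in [7, Sect. 3]. Formula (16) of [7] could instead be read as building $Q$ into the proximal mapping, but then $g$ and $Q$ would no longer be treated separately.

The fixed points of $T$ form the set $\operatorname{Sol}(Q,g_\lambda)$ (see [7, Lemma 4.3] and, for general compositions of two resolvents, [3]), whereas Problem 1.1 involves $\operatorname{Sol}(Q,g)$. This suggests two questions. *For which $g$ do these sets agree for every $Q$? For the remaining $g$, can a more elaborate combination of the same operations remove the discrepancy?*

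We prove that the sets agree for every $Q$ meeting $\operatorname{dom}g$ exactly when $g$ is a function of a linear form or of the distance to $S$. For every other $g$, all finite schemes made of proximal steps, projections and convex combinations fail on some line segment $Q$ (Theorem 3.2). The scheme may be designed for the given $g$ and may vary discontinuously from point to point. Its parameters must be independent of $Q$ and, when $S=\emptyset$, its proximal parameters must have uniformly bounded sum.

It is known that methods of this type can be biased. Pathak and Wainwright [12] showed this for federated methods, and Wang [15] computed sharp worst-case biases over classes of strongly convex objectives. Ryu [14] classified the splittings without lifting that use each of two resolvents once and are valid for all pairs of maximal monotone operators. Adly et al. [1] showed that no closed formula of a certain type expresses the proximal mapping of a sum for all pairs of functions. These results concern whole classes of objectives. Here the objective is fixed and known to the scheme, so it cannot be modified to produce a counterexample.

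The closest characterization that we know is due to Yu [17]. In dimension at least two, he characterized the increasing functions of the norm by a decomposition property of their proximal mappings, and by the fact that these mappings move points toward the origin. Lemma 2.3 is an analogue of the latter statement for a general set $S$. Smooth functions with straight curves of steepest descent were studied in [9]. In our setting straightness is not assumed, and deriving it is the main step.

Section 2 collects the tools, and Sect. 3 proves the main theorem. Section 4 treats repeated gradient steps, constraint sets of prescribed shape and monotone operators. Section 5 contains examples.

## 2 Preliminaries

We write $d_W$ for the distance to a closed convex set $W$, $N_W$ for its normal cone, and $B(y,r)$ for a closed ball. Recall that $\frac12d_W^2$ is convex with gradient $I-P_W$. A closed convex set is *admissible* if it meets $\operatorname{dom}g$. A set is *invariant* if every $J_\lambda$, $\lambda>0$, maps it into itself.

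**Definition 2.1** The function $g$ is

(i) a *ridge function* if $g=\varphi(\langle e,\cdot\rangle)$ for a unit vector $e$ and some $\varphi\in\Gamma_0(\mathbb R)$;

(ii) *radial* if $S\ne\emptyset$ and $g(x)$ depends only on $d_S(x)$.

By convexity along the normal rays of $S$, a radial function is nondecreasing in $d_S$, and strictly increasing in $d_S$ where it is finite.

**Lemma 2.1** (see [2]) *The following hold.*

(i) *$p=J_\lambda z$ if and only if $v=(z-p)/\lambda\in\partial g(p)$. In that case $g(z)\ge g(p)+\lambda\|v\|^2$. The mappings $J_\lambda$ and $I-J_\lambda$ are firmly nonexpansive, and $\operatorname{Fix}J_\lambda=S$.*

(ii) *$g_\lambda$ is convex, $\nabla g_\lambda=(I-J_\lambda)/\lambda$, and $g_\lambda\to g$ pointwise as $\lambda\downarrow0$. Each $g_\lambda$ determines $g$.*

(iii) *If $S\neq\emptyset$, then $J_\lambda^kx$ converges weakly to a point of $S$ as $k\to\infty$.*

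(iv) *If $g$ has a $(1/\nu)$-Lipschitz gradient on $H$, then $g=h_\nu$ for some $h\in\Gamma_0(H)$.*

(v) *The graph of a maximal monotone operator, in particular of $\partial g$, is sequentially closed when one component converges strongly and the other weakly.*

**Lemma 2.2** (Ekeland [8]) *Let $Z\subseteq H$ be nonempty and closed, let $g$ be finite and bounded below on $Z$, and let $c>0$. Then some $x\in Z$ satisfies $g(z)+c\|z-x\|>g(x)$ for all $z\in Z\setminus\{x\}$.*

**Lemma 2.3** (i) *If the range of $I-J_1$ lies in a line $\mathbb Re$, then $g$ is a ridge function.*

(ii) *Let $S\ne\emptyset$. Then $g$ is radial or a ridge function if and only if*
$$J_\lambda x\in[P_Sx,x]\quad\text{for all }x\in H,\ \lambda>0. \tag{2}$$

*Proof* (i) The envelope $g_1$ is unchanged by translations orthogonal to $e$. By Lemma 2.1(ii), so is $g$.

(ii) The "only if" part is standard (cf. [2, Chap. 24]). For a ridge function it reduces to $H=\mathbb R$, where $J_\lambda$ is nondecreasing, nonexpansive and fixes $S$. For a radial function and any $z$, take $z'\in[P_Sx,x]$ with $d_S(z')=\min\{d_S(z),d_S(x)\}$. Then $g(z')\le g(z)$ and $\|z'-x\|\le\|z-x\|$, which gives (2).

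Conversely, assume (2). For $x\notin S$, put $n(x)=(x-P_Sx)/d_S(x)=\nabla d_S(x)$. If all these vectors lie in one line through the origin, then (i) applies.

Otherwise, note that $H\setminus S$ is the union of the open half-spaces $\{z:\langle z-P_Sx,n(x)\rangle>0\}$, and that two of them meet whenever their normals are linearly independent. Hence the open set $H\setminus S$ is connected, and so polygonally connected. For $t>0$, the mapping $z\mapsto P_Sz+tn(z)$ is a locally Lipschitz retraction of $H\setminus S$ onto $\{d_S=t\}$. Any two points of this level set are therefore joined within it by a Lipschitz curve $\gamma$.

We have $\langle n(\gamma),\gamma'\rangle=0$ almost everywhere, and $\nabla g_\lambda$ is parallel to $n$ by (2). Thus $g_\lambda$ is constant on $\{d_S=t\}$. Letting $\lambda\downarrow0$ shows that $g$ is radial. □

The next lemma concerns a *drop* in the sense of Daneš [6].

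**Lemma 2.4** *Let $d=\|x_0-y\|>\delta>0$, $e=(x_0-y)/d$ and*
$$W=\operatorname{conv}\big(\{x_0\}\cup B(y,\sqrt{\delta d})\big). \tag{3}$$

(i) *If $\langle z-y,e\rangle\le\delta$, then $z-P_Wz\in\mathbb R_+(z-y)$.*

(ii) *If $p\notin W$, then $\langle x_0-p,p-P_Wp\rangle<0$.*

(iii) *If $p\in W$, then $p$ is within $\sqrt{\delta d}$ of $[y,x_0]$, and $x_0-p\in\mathbb R_+B(e,\sqrt{\delta/d})$.*

*Proof* The set $W$ is weakly compact, hence closed. Take $y=0$ and put $\varepsilon=\sqrt{\delta d}$. In (i) we may assume $\|z\|>\varepsilon$. The point $q=\varepsilon z/\|z\|$ satisfies $\langle z,b-q\rangle\le0$ for $b\in B(0,\varepsilon)$, and $\langle z,x_0-q\rangle\le\delta d-\varepsilon\|z\|<0$. Hence $q=P_Wz$. In (ii), the inner product is at most $-d_W^2(p)$ because $x_0\in W$. For (iii), write $p=(1-t)x_0+tb$ with $t\in[0,1]$ and $\|b\|\le\varepsilon$. □

## 3 Proximal–projection schemes and their exactness

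**Definition 3.1** A *program* is a finite recursion
$$z_0=x,\qquad w_j=\sum_{i<j}\omega_{ji}z_i,\qquad z_j=U_jw_j\quad(j=1,\dots,m),$$
where $\omega_{ji}\ge0$, $\sum_i\omega_{ji}=1$, and each $U_j$ is $I$, $P_Q$ or some $J_{\lambda_j}$. We call $i$ a *parent* of $j$ if $\omega_{ji}>0$. We require that every $i<m$ is a parent of some index, so that no step is unused, and that at least one $U_j$ is a proximal mapping. The *length* of the program is the sum of its parameters $\lambda_j$.

A *scheme* assigns a program to each $x\in H$, by any rule that does not involve $Q$. It defines the mappings $T_Qx=z_m$. It is *bounded* if the lengths are bounded uniformly in $x$, and *projection-free* if $P_Q$ never occurs. In the latter case we write $R$ for $T_Q$.

The operator (1) is a bounded scheme. We impose only the following weak form of exactness, in which a single point counts as a segment:

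**(E)** $T_Qx=x$ whenever $Q$ is an admissible segment and $\operatorname{Sol}(Q,g)=\{x\}$.

Let $\mathcal P(x)$ be the smallest closed convex invariant set containing $x$. Let $\mathcal P_\Lambda(x)\subseteq\mathcal P(x)$ be the union of the sets $\operatorname{conv}\{z_0,\dots,z_m\}$ over all finite recursions
$$z_0=x,\qquad z_j=J_{\lambda_j}w_j,\qquad w_j\in\operatorname{conv}\{z_0,\dots,z_{j-1}\},\qquad \sum_j\lambda_j\le\Lambda. \tag{4}$$

We first show that an exact scheme must reproduce an explicit subgradient step by means of proximal steps.

**Lemma 3.1** *Let a scheme satisfy* (E), *let $x\notin S$ and $u\in\partial g(x)$, and let $\Lambda$ be the length of the program at $x$. Then $x-tu\in\mathcal P_\Lambda(x)$ for some $t>0$.*

*Proof* Consider the vectors $v$ such that $v=0$ or $\langle u,v\rangle>0$. For each of them, $x$ is the unique minimizer of $g$ on $Q(v)=[x,x+v]$. Let $z_j(v)$ and $w_j(v)$ be the points produced by the program at $x$ with $Q=Q(v)$. Induction and nonexpansiveness give
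$$\|z_j(v)-z_j(0)\|\le\|v\|,\qquad\|w_j(v)-w_j(0)\|\le\|v\|. \tag{5}$$

Call $j$ *pure* if $j=0$, or $U_j=P_Q$, or $U_j=I$ and all parents of $j$ are pure. For pure $j$ we have $z_j(v)\in Q(v)$. A proximal step from a point of $\operatorname{dom}g$ either strictly decreases $g$ or stays in $S$. By induction and convexity,
$$g(z_j(0))\le g(x)\ \text{ for all }j,\quad\text{with strict inequality if $j$ is not pure.} \tag{6}$$

Call $j$ *stationary* if $z_j(v)=x$ for all the vectors $v$ considered. The index $m$ is stationary by (E), and stationary indices are pure by (6). Suppose that $j\ge1$ is stationary and has only pure parents. Then $w_j(v)\in Q(v)$, so $w_j(v)=z_j(v)=x$. Since $x$ is an extreme point of $Q(v)$, all parents of $j$ are stationary.

If this happened for every stationary $j\geq1$, all indices would be stationary, hence pure, and the program would contain no proximal step. So some stationary $j$ has a parent that is not pure. Then $U_j=P_Q$, and $w_j(0)\ne x$ by (6).

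From $P_{Q(v)}w_j(v)=x$ we get $\langle x-w_j(v),v\rangle\ge0$. Replace $v$ by $\varepsilon v$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. By (5),
$$\langle x-w_j(0),v\rangle\ge0\quad\text{whenever }\langle u,v\rangle>0 .$$
As $u\neq0$, it follows that $x-w_j(0)=tu$ with $t>0$. Finally, every projection onto $Q(0)$ returns $z_0$, so $w_j(0)\in\mathcal P_\Lambda(x)$. □

The next lemma is the core of the proof. It uses the classical relation between invariant convex sets and Lyapunov functions (see [4, Chap. IV]). By Lemma 2.4(i), the distance to a thin drop behaves as a Lyapunov function near $S$. We show that this property cannot fail at a first point further out.

**Lemma 3.2** *Let $S\ne\emptyset$, $x_0\notin S$, $y=P_Sx_0$ and $p_0=J_\lambda x_0$, and let $d,e,\delta,W$ be as in Lemma* 2.4. *Suppose that whenever*
$$u\in\partial g(x),\qquad g(x)\le g(p_0),\qquad\langle x-y,e\rangle\ge\delta,$$
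*there is $t>0$ with $x-tu\in\mathcal P(x)$. Then $p_0\in W$.*

*Proof* We may assume $y=0$ and $g(0)=0$. Then $S\subseteq\{z:\langle z,e\rangle\le0\}$ and
$$\langle u,x\rangle\ge g(x)\ge0\quad\text{for }u\in\partial g(x). \tag{7}$$
For $\eta>0$, put
$$F=\tfrac12d_W^2+\eta\big(\tfrac12\|\cdot\|^2+g\big),\qquad D(x,u)=x-P_Wx+\eta(x+u).$$
The function $F$ is $\eta$-strongly convex, and $D(x,u)\in\partial F(x)$ for $u\in\partial g(x)$. By Lemma 2.4(i) and (7),
$$u\in\partial g(x),\quad\langle u,D(x,u)\rangle<0\quad\Longrightarrow\quad\langle x,e\rangle>\delta. \tag{8}$$

Suppose that $p_0\notin W$, and let $u_0=(x_0-p_0)/\lambda\in\partial g(p_0)$. By Lemma 2.4(ii), we can fix $\eta$ so small that $\langle u_0,D(p_0,u_0)\rangle<0$. Define
$$E=\{z:\|z\|\le d,\ g(z)\le g(p_0)\},\qquad E_+=\{z\in E:\langle z,e\rangle\ge\delta\},$$
$$Z=\{x\in E_+:\langle u,D(x,u)\rangle\le0\text{ for some }u\in\partial g(x)\}.$$
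The set $E$ is closed, convex and invariant. It contains $p_0$, and so $p_0\in Z$ by (8). Since $E_+$ is weakly compact and misses $S$, we have $\kappa:=\min_{E_+}g>0$.

*Claim* 1. The set $Z$ is closed.

Let $x_k\in Z$ converge to $x$, with corresponding subgradients $u_k$. The defining inequality gives $\eta\|u_k\|\le\|x_k-P_Wx_k+\eta x_k\|$. Hence a subsequence of $\{u_k\}$ converges weakly to some $u$, and $u\in\partial g(x)$ by Lemma 2.1(v). The inequality passes to the limit because $\|\cdot\|^2$ is weakly lower semi-continuous. This proves the claim.

Put $c=\kappa/(4d)$. By Lemma 2.2, there is $x\in Z$ such that the closed convex set
$$V=\{z\in E:g(z)+c\|z-x\|\le g(x)\}$$
satisfies $V\cap Z=\{x\}$.

*Claim* 2. The set $V$ is invariant.

Let $z\in V$, $p=J_\mu z\in E$ and $v=(z-p)/\mu$. If $g(p)\le\kappa/2$, then
$$g(p)+c\|p-x\|\le\kappa/2+2cd=\kappa\le g(x).$$
If $g(p)>\kappa/2$, then (7) gives $d\|v\|>\kappa/2$, so $\|v\|>c$. By Lemma 2.1(i),
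$$g(p)+c\|p-x\|\le g(p)+\|v\|\|p-z\|+c\|z-x\|\le g(z)+c\|z-x\|\le g(x).$$

*Claim* 3. The closed convex set $V_0=\{z\in V:F(z)\le F(x)\}$ is invariant.

Let $z\in V_0$, $p=J_\mu z\in V$ and $v=(z-p)/\mu$. If $F(p)>F(x)$, then
$$0>F(z)-F(p)\ge\mu\langle v,D(p,v)\rangle .$$
By (8), $p\in V\cap Z=\{x\}$, which contradicts $F(p)>F(x)$. This proves the claim.

It follows that $\mathcal P(x)\subseteq V_0$. Take $u\in\partial g(x)$ with $\langle u,D(x,u)\rangle\le0$. Then $u\ne0$, and by hypothesis $x-tu\in V_0$ for some $t>0$. But strong convexity gives
$$F(x-tu)\ge F(x)-t\langle u,D(x,u)\rangle+\tfrac\eta2t^2\|u\|^2>F(x),$$
a contradiction. □

**Theorem 3.1** *Assume one of the following conditions.*

(a) *$S\ne\emptyset$, and for all $x\notin S$ and $u\in\partial g(x)$ there is $t>0$ with $x-tu\in\mathcal P(x)$.*

(b) *$S=\emptyset$, and there is $\Lambda<\infty$ such that for all $x$ and $u\in\partial g(x)$ there is $t>0$ with $x-tu\in\mathcal P_\Lambda(x)$.*

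*Then $g$ is radial or a ridge function.*

*Proof* *Case* (a). Apply Lemma 3.2 and let $\delta\downarrow0$. Lemma 2.4(iii) yields (2), and Lemma 2.3(ii) applies.

*Case* (b). For $r>\inf g$, put $g^r=\max\{g,r\}$ and $K_r=\{g\le r\}=\operatorname{argmin}g^r$. The functions $g$ and $g^r$ agree on the open set $H\setminus K_r$, so their subdifferentials agree there. Consequently,
$$\text{for }p\notin K_r:\qquad p=J_\mu w\iff p=\operatorname{prox}_{\mu g^r}w. \tag{9}$$

Fix $x_0\in H$, and let $p_0=J_1x_0$ and $u_0=x_0-p_0\ne0$. For $\inf g<r<g(p_0)$, put
$$y_r=P_{K_r}x_0,\qquad d_r=\|x_0-y_r\|,\qquad e_r=(x_0-y_r)/d_r.$$
The nested closed convex sets $K_r$ have empty intersection. By weak compactness of balls, $d_r\to\infty$ as $r\downarrow\inf g$. By (9), $p_0=\operatorname{prox}_{g^r}x_0$. Hence $\|p_0-y_r\|\le d_r$ and
$$g(p_0)-r\le g(p_0)-g(y_r)\le\langle u_0,p_0-y_r\rangle\le\|u_0\|d_r. \tag{10}$$
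Put $\delta_r=1+\sqrt{\Lambda\|u_0\|d_r}$. Then $\delta_r/d_r\to0$, and we consider only those $r$ for which $\delta_r<d_r$.

We verify the hypothesis of Lemma 3.2 for $g^r$ and $\delta_r$. Let $u\in\partial g^r(x)$, $g^r(x)\le g(p_0)$ and $\langle x-y_r,e_r\rangle\ge\delta_r$. Then $d_{K_r}(x)\ge\delta_r$, so $u\in\partial g(x)$. Choose a recursion (4) whose convex hull contains $x-tu$ for some $t>0$. Run it for $g^r$ with the same weights and parameters, obtaining points $\tilde z_j$.

With $\Lambda_j=\lambda_1+\dots+\lambda_j$, the sets
$$C_0=\{x\},\qquad C_j=\big\{z:g^r(z)+\|z-x\|^2/\Lambda_j\le g^r(x)\big\}$$
are convex and increase with $j$. Let $w\in C_{j-1}$ and $p=\operatorname{prox}_{\lambda_jg^r}w$, and put $a=g^r(x)-g^r(w)$ and $b=g^r(w)-g^r(p)$. Lemma 2.1(i) and the Cauchy–Schwarz inequality give
$$\|p-x\|\le\sqrt{\Lambda_{j-1}a}+\sqrt{\lambda_jb}\le\sqrt{\Lambda_j(a+b)},$$
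that is, $p\in C_j$. By induction $\tilde z_j\in C_j$, and (10) gives $\|\tilde z_j-x\|<\delta_r$. Thus $\tilde z_j\notin K_r$, and (9) shows inductively that $\tilde z_j=z_j$. The hypothesis is verified.

Lemmas 3.2 and 2.4(iii) now give $u_0\in\mathbb R_+B(e_r,\sqrt{\delta_r/d_r})$. Therefore $e_r\to u_0/\|u_0\|$ as $r\downarrow\inf g$. For a second point $x_0'$, nonexpansiveness of $I-P_{K_r}$ gives
$$\|e_r-e_r'\|\le2\|x_0-x_0'\|/d_r\to0.$$
So the direction of $x_0-J_1x_0$ does not depend on $x_0$, and Lemma 2.3(i) applies. □

For the converse we use the following observation.

**Lemma 3.3** *Let $R$ be a projection-free scheme and let $x$ be an extreme point of a convex set $X$. If every $J_\lambda$ maps $X$ into $X\setminus\{x\}$, then $Rx\in X\setminus\{x\}$.*

*Proof* All $z_j$ lie in $X$. If $z_j=x$ with $j\ge1$, then $U_j=I$ and $z_i=x$ for every parent $i$ of $j$. Thus $z_m=x$ would force every $U_j$ to be $I$. □

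**Theorem 3.2** *For $g\in\Gamma_0(H)$, the following are equivalent.*

(i) *Some scheme, bounded if $S=\emptyset$, satisfies* (E).

(ii) *The function $g$ is radial or a ridge function.*

(iii) *$\operatorname{Fix}(P_QR)=\operatorname{Sol}(Q,g)$ for every projection-free scheme $R$ and every admissible $Q$.*

*Proof* Lemma 3.1 and Theorem 3.1 show that (i) implies (ii). The scheme $P_QJ_1$ shows that (iii) implies (i).

Assume (ii). If $S\ne\emptyset$, put $\psi=\frac12d_S^2$. If $S=\emptyset$, then $g=\varphi(\langle e,\cdot\rangle)$, where $\varphi$ has no minimizer. After changing the sign of $e$ if necessary, $\varphi$ is nondecreasing on $\mathbb R$ and strictly increasing on its domain. In this case put $\psi=\langle e,\cdot\rangle$.

Let $Q$ be admissible. If $Q$ meets $S$, then both $g$ and $\psi$ have $Q\cap S$ as their set of minimizers on $Q$. Otherwise, $g|_Q$ is a nondecreasing function of $\psi|_Q$, strictly increasing where finite. For a ridge function with $S\neq\emptyset$, this holds because the interval $\langle e,Q\rangle$ lies on one side of $\operatorname{argmin}\varphi$. In all cases, $\operatorname{Sol}(Q,g)=\operatorname{Sol}(Q,\psi)$.

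For $x\notin S$, apply Lemma 3.3 with $X=[P_Sx,x]$ if $S\neq\emptyset$, using (2), and with $X=x-\mathbb R_+e$ if $S=\emptyset$. It shows that $x-Rx$ is a positive multiple of $\nabla\psi(x)$. On $S$, both vectors vanish. Hence $x=P_QRx$ if and only if $x\in Q$ and $-\nabla\psi(x)\in N_Q(x)$, that is, $x\in\operatorname{Sol}(Q,\psi)$. □

**Corollary 3.1** *Fix $\lambda>0$. Then $\operatorname{Sol}(Q,g_\lambda)=\operatorname{Sol}(Q,g)$ for all admissible $Q$ if and only if $g$ is radial or a ridge function.*

*For any other $g$, there is an admissible segment $Q$ such that Problem* 1.1 *with $H_1=C=H$, $A=I$ and $f=0$ has a unique solution, and no sequence generated by Algorithm* 1.1 *converges to it, even weakly.*

*Proof* The first assertion follows from Theorem 3.2 applied to (1). If $g$ is neither radial nor a ridge function, that theorem gives a segment $Q$ with $\operatorname{Sol}(Q,g)=\{x^*\}$ and $Tx^*\ne x^*$. For these data $\eta_k=0$, and
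$$x^{k+1}=x^k-\theta_k(x^k-Tx^k),\qquad\theta_k=(1-a_k)\rho_k\ge(1-b)\xi .$$
The iterates stay in the finite-dimensional affine hull of $Q\cup\{x^1\}$. Weak convergence to $x^*$ would therefore be strong, and would force $Tx^*=x^*$. □

*Remark* 3.1 The positive part of Corollary 3.1 concerns fixed points and does not rely on the convergence theorems of [7]. The negative part of Theorem 3.2 does not cover methods whose parameters tend to zero along the iteration [11]. Nor does it cover Douglas–Rachford splitting, which uses reflections and recovers the solution from a fixed point by a further mapping.

## 4 Related schemes and their analysis

### 4.1 The case when $g$ is differentiable

For smooth $g$, Algorithm 4.1 of [7] uses $P_Q(I-\nu\nabla g)$, which has the correct fixed points. One might try to save projections by taking several gradient steps before each of them.

**Theorem 4.1** *Let $g$ have an $L$-Lipschitz gradient on $H$. Let $m\ge2$, let $0<\nu_j\le\nu_1\le1/L$ for all $j$, and put $G=(I-\nu_m\nabla g)\cdots(I-\nu_1\nabla g)$. If $\operatorname{Sol}(Q,g)\subseteq\operatorname{Fix}(P_QG)$ for every closed half-space $Q$, then $g$ is radial or a ridge function.*

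*Proof* By Lemma 2.1(iv), $g=h_{\nu_1}$ for some $h\in\Gamma_0(H)$. Then $\operatorname{argmin}h=S$ and
$$I-\nu_j\nabla g=(1-\nu_j/\nu_1)I+(\nu_j/\nu_1)\operatorname{prox}_{\nu_1h}.$$
Let $p\notin S$, $u\in\partial h(p)$ and $x=p+\nu_1u$. Since $\nabla g(x)=u$, the point $x$ minimizes $g$ on $\{z:\langle u,z-x\rangle\ge0\}$. The hypothesis gives $x-Gx\in\mathbb R_+u$, so $Gx=p-tu$ for some $t\in\mathbb R$.

The first factor of $G$ sends $x$ to $p$. The remaining factors show that $h(Gx)<h(p)$ and that $Gx$ belongs to the set $\mathcal P_{m\nu_1}(p)$ formed with $h$. As $h(Gx)\ge h(p)-t\|u\|^2$, we have $t>0$.

By Theorem 3.1, $h$ is radial or a ridge function. Its envelope $g$ is of the same type. In the radial case this follows from (2), which reduces the minimum defining $h_{\nu_1}(x)$ to the segment $[P_Sx,x]$. □

### 4.2 The case when the shape of $Q$ is prescribed

Suppose that exactness of (1) is required only for the translates of one bounded set. If $g$ has a unique minimizer, this happens precisely when projecting that minimizer already solves all the constrained problems.

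**Theorem 4.2** *Let $S=\{s\}$, and let $\mathcal Q$ be the family of admissible translates of a nonempty bounded closed convex set. The following are equivalent.*

(i) *For some $\lambda>0$, $\operatorname{Sol}(Q,g)\subseteq\operatorname{Sol}(Q,g_\lambda)$ for all $Q\in\mathcal Q$.*

(ii) *$\operatorname{Sol}(Q,g)=\{P_Qs\}$ for all $Q\in\mathcal Q$.*

(iii) *$\operatorname{Sol}(Q,g)=\operatorname{Sol}(Q,g_\lambda)$ for all $\lambda>0$ and $Q\in\mathcal Q$.*

*Proof* All these solution sets are nonempty by weak compactness. Given $x\in Q\in\mathcal Q$, put $K=-N_Q(x)$ and $Q_p=Q+p-x$. Then:

- if $\partial g(p)$ meets $K$, then $Q_p\in\mathcal Q$ and $p\in\operatorname{Sol}(Q_p,g)$;
- $p\in\operatorname{Sol}(Q_p,g_\lambda)$ if and only if $p-J_\lambda p\in K$;
- $p=P_{Q_p}s$ if and only if $p-s\in K$.

Assume (i), let $x\in\operatorname{Sol}(Q,g)$, and put $x_k=J_\lambda^kx$. The first two facts give, by induction, $x_k\in\operatorname{Sol}(Q_{x_k},g)$ and $x_k-x_{k+1}\in K$. Since $K$ is a closed convex cone and $x_k\rightharpoonup s$, we get $x-s\in K$. This proves (ii).

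Assume (ii), let $x\in\operatorname{Sol}(Q,g_\lambda)$, and put $p=J_\lambda x$. Then $x-p\in K$, so $p\in\operatorname{Sol}(Q_p,g)$ and hence $p-s\in K$. Thus $x-s\in K$ and $x=P_Qs$. This proves (iii), which implies (i). □

### 4.3 The case of a monotone operator

Let $M$ be maximal monotone. In this subsection, $J_\lambda=(I+\lambda M)^{-1}$ and $S=M^{-1}(0)$. Definition 3.1 and Lemma 3.3 carry over unchanged. A lower bound on the parameters takes the place of Ekeland's principle.

**Theorem 4.3** *Let $S\ne\emptyset$, and let $R$ be a projection-free scheme whose parameters are all at least some $\lambda_0>0$. The following are equivalent.*

(i) *For every nonempty closed convex $Q$, each solution of $0\in Mx+N_Q(x)$ is fixed by $P_QR$.*

(ii) *$Mx\subseteq\mathbb R_+(x-P_Sx)$ for all $x\notin S$.*

*Proof* For $y\in S$, firm nonexpansiveness gives
$$\|J_\lambda w-y\|^2\le\|w-y\|^2-\|w-J_\lambda w\|^2. \tag{11}$$
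Lemma 3.3 with $X=B(y,\|x-y\|)$ therefore shows that $Rx\ne x$ for $x\notin S$.

Assume (i). For $x\notin S$ and $u\in Mx$, the choice $Q=\{z:\langle u,z-x\rangle\ge0\}$ gives $Rx=x-tu$ with $t>0$. Fix $x_0\notin S$, put $y=P_Sx_0$, and take $W$ as in (3). Call a pair $(x,u)$ in the graph of $M$ *bad* if $\langle u,x-P_Wx\rangle<0$. By monotonicity and Lemma 2.4(i), a bad pair has $\langle x-y,e\rangle>\delta$, and in particular $x\notin S$.

If $(x,u)$ is bad, convexity gives $d_W(Rx)>d_W(x)$. Let $j$ be the first index of the program with $d_W(z_j)>d_W(x)$. Then $d_W(w_j)<d_W(z_j)$, so $U_j$ is a resolvent. With $v=(w_j-z_j)/\lambda_j$, the gradient inequality for $\frac12d_W^2$ shows that $(z_j,v)$ is bad. By (11),
$$\|z_j-y\|^2\le\|x-y\|^2-\lambda_0^2\|v\|^2.$$

Repeating this step produces bad pairs $(x_k,u_k)$, $k\geq 1$, with $\{x_k\}$ bounded and $u_k\to0$. A weak cluster point $\bar x$ of $\{x_k\}$ lies in $S$ and satisfies $\langle\bar x-y,e\rangle\ge\delta$, which is impossible. So no pair is bad.

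Lemma 2.4(ii) gives $J_1x_0\in W$, and letting $\delta\downarrow0$ gives $J_1x_0\in[P_Sx_0,x_0]$. Taking $x_0=x+u$ with $x\notin S$ and $u\in Mx$ proves (ii).

Assume (ii), and let $p=J_\lambda x$. If $p\notin S$, then $p\in[P_Sx,x]$ by (ii). If $p\in S$, then $p=P_Sx$ by monotonicity. Hence $Rx\in[P_Sx,x]$ for every $x$. Now let $u\in Mx$ and $-u\in N_Q(x)$. Either $x\in S$ and $Rx=x$, or $u$ is a positive multiple of $x-P_Sx$. In both cases $Rx-x\in N_Q(x)$, which proves (i). □

## 5 Numerical examples

All the examples are in $\mathbb R^2$ and are computed exactly.

*Example* 5.1 Let $g(z)=|z_1|+|z_2|$ and $Q=\{z:z_1+2z_2\ge2\}$, so that $\operatorname{Sol}(Q,g)=\{(0,1)\}$. For $0<\lambda\le4/5$,
$$\nabla g_\lambda(\lambda/2,\,1-\lambda/4)=(1/2,1),\qquad\nabla g_\lambda(0,1)=(0,1).$$
Thus (1) fixes $(\lambda/2,1-\lambda/4)$ and does not fix the solution. By Theorem 3.2, no scheme satisfies (E) for this $g$. On the other hand, Theorem 4.2 shows that (1) is exact for every bounded box with sides parallel to the axes.

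*Example* 5.2 Negative weights would make Theorem 3.2 false. The function $g(z)=\frac12z_1^2+z_2^2$ is neither radial nor a ridge function. Here $J_1=\operatorname{diag}(\frac12,\frac13)$ and $J_2=\operatorname{diag}(\frac13,\frac15)$, so
$$8J_1-5J_2-2I=I-\tfrac23\nabla g .$$
Composing this mapping with $P_Q$ gives the fixed point set $\operatorname{Sol}(Q,g)$ for every $Q$. Extrapolation is also used to reduce bias in [10].

Similarly, the bound $1/L$ in Theorem 4.1 cannot be replaced by $2/L$. For $g(z)=\frac58z_1^2+\frac78z_2^2$, the step size $1$ is smaller than $2/L=8/7$, and
$$(I-\nabla g)^3=I-\tfrac{13}{16}\nabla g.$$

*Example* 5.3 Boundedness of the scheme is needed when $S=\emptyset$. The oscillation used here is in the spirit of Ryu's example of cosmic divergence [13].

Put $b_k=(k!)^2$ for $k\geq1$. On the disjoint intervals $[b_k,kb_k]$, let $(m_1,m_2)=(kb_k,b_k)$ for odd $k$ and $(m_1,m_2)=(b_k,kb_k)$ for even $k$. Interpolate linearly between these intervals, and set $m_i=1$ on $(-\infty,1]$. Both functions are positive, continuous and nondecreasing. Define
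$$g(z)=\varphi_1(z_1)+\varphi_2(z_2),\qquad\varphi_i'(t)=1/m_i(-t).$$
Then $g$ is convex and $\nabla g$ lies in the open positive quadrant, so $S=\emptyset$. For $\lambda_k=kb_k^2$, Lemma 2.1(i) gives
$$-J_{\lambda_k}0=\begin{cases}b_k(1,k),&k\text{ odd},\\ b_k(k,1),&k\text{ even}.\end{cases}$$
In particular, $g$ is not a ridge function.

Fix $x$. The vector $x-J_\lambda x$ lies in the open positive quadrant, depends continuously on $\lambda$, and is within $\|x\|$ of $-J_\lambda0$. Its direction therefore comes arbitrarily close to both coordinate axes. By the intermediate value theorem, it is a positive multiple of $\nabla g(x)$ for some $\lambda=\lambda(x)$. The scheme $T_Qx=P_QJ_{\lambda(x)}x$ then has fixed point set $\operatorname{Sol}(Q,g)$ for every nonempty closed convex $Q$.

## 6 Conclusions

The operator in Algorithm 1.1 encodes the minimization in Problem 1.1 for all admissible constraint sets precisely when $g$ is radial or a ridge function. Further proximal steps, projections, averaging and parameters adapted to $g$ and to the current point do not enlarge this class. The parameters must not depend on $Q$, and the scheme must be bounded when $g$ has no minimizer. For an objective such as the $\ell^1$ norm in dimension at least two, an exact method must use something outside these schemes, for example reflections, auxiliary variables or vanishing parameters.

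## References

1. Adly, S., Bourdin, L., Caubet, F.: On a decomposition formula for the proximal operator of the sum of two convex functions. arXiv:1707.08509
2. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
3. Bauschke, H.H., Combettes, P.L., Reich, S.: The asymptotic behavior of the composition of two resolvents. Nonlinear Anal. **60**, 283–301 (2005)
4. Brezis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)
5. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
6. Daneš, J.: A geometric theorem useful in nonlinear functional analysis. Boll. Unione Mat. Ital. **6**, 369–375 (1972)
7. Dong, Q.L., Li, X.H., Kitkuan, D., Cho, Y.J., Kumam, P.: Some algorithms for classes of split feasibility problems involving paramonotone equilibria and convex optimization. J. Inequal. Appl. **2019**, 77 (2019)
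8. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
9. Magnanini, R.: On functions whose curves of steepest descent are straight lines. Appl. Anal. (1991). doi:10.1080/00036819108840022
10. Mangold, P., Durmus, A., Dieuleveut, A., Samsonov, S., Moulines, E.: Refined analysis of federated averaging and federated Richardson–Romberg. arXiv:2412.01389
11. Passty, G.B.: Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. J. Math. Anal. Appl. **72**, 383–390 (1979)
12. Pathak, R., Wainwright, M.J.: FedSplit: an algorithmic framework for fast federated optimization. arXiv:2005.05238
13. Ryu, E.K.: Cosmic divergence, weak cosmic convergence, and fixed points at infinity. J. Fixed Point Theory Appl. **20** (2018)
14. Ryu, E.K.: Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. Math. Program. **182**, 233–273 (2020)
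15. Wang, M.: Faster to the wrong answer: the price of local updates in federated optimization. arXiv:2611.24057
16. Yen, L.H., Muu, L.D., Huyen, N.T.T.: An algorithm for a class of split feasibility problems: application to a model in electricity production. Math. Methods Oper. Res. **84**, 549–565 (2016)
17. Yu, Y.-L.: On decomposing the proximal map. In: Advances in Neural Information Processing Systems 26 (2013)
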